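\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Lag}{\mathcal{L}}
\newcommand{\DX}{D_{\mathcal{X}}}
\newcommand{\DY}[1]{D_{\mathcal{Y}_{#1}}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\proj}{\operatorname{proj}}
\newcommand{\norm}[1]{\Vert #1 \Vert}
\newcommand{\ip}[2]{\langle #1,\, #2 \rangle}

\title{A short convergence proof for the conditional gradient\\ augmented Lagrangian method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper revisits the $\mathcal{O}(1/\sqrt{k})$ convergence theorem of Yurtsever, Fercoq and Cevher for the conditional gradient augmented Lagrangian method (CGAL). The original analysis tracks several quadratic error terms and treats the two dual step-size rules separately. We give one short proof for both rules. It rests on a scaling property: contracting a point towards a solution shrinks its augmented Lagrangian gap and the penalty parameter by the same factor. The penalty saved in this way pays for the penalty increase and, under the decreasing rule, for the whole dual step. We recover the theorem for general convex inclusion constraints, with slightly smaller constants.
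\end{abstract}

\section{INTRODUCTION}

We study the convex problem
\begin{equation}\tag{$P$}\label{eqn:P}
\underset{x}{\text{minimize}} \quad f(x) \qquad \text{subject to} \quad x \in \X ~~\&~~ Ax \in \K .
\end{equation}
Here $\X \subset \R^n$ is a compact convex set of diameter $\DX$, the function $f$ is convex on $\X$ with $L_f$-Lipschitz gradient, $A:\R^n\to\R^p$ is linear, and $\K \subseteq \R^p$ is closed and convex.

\citet{YFC} designed CGAL for instances of \eqref{eqn:P}, such as trace-constrained semidefinite programs, in which linear minimization over $\X$ is much cheaper than projection. The method alternates a conditional gradient step \citep{FW,Jaggi} on the augmented Lagrangian with an ascent step on the multiplier, while the penalty parameter grows. Their main result, Theorem~3.1, bounds the objective residual and the feasibility gap by explicit multiples of $1/\sqrt{k}$, under either of two rules for the dual step-size.

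The difficulty is that the function being minimized changes at every iteration, through both the penalty and the multiplier. The original proof expands each change into quadratic terms, involving the residuals of two consecutive iterates. Under the decreasing rule, it cancels these terms by unrolling the recursion and re-indexing the resulting sums.

We avoid these expansions by two choices.
\begin{itemize}
\item[$\triangleright$] We compare the new iterate with the point that the method would have reached if the oracle had returned a solution. The gap of that point is bounded by scaling, and the scaling also reduces the penalty parameter.
\item[$\triangleright$] We attach a single residual to each iterate, and keep it through the dual step and into the next primal step. It is not one of the two residuals that CGAL computes. With this choice, the cost of a dual step and the penalty that offsets it appear in the same identity, and each step-size rule takes one line.
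\end{itemize}
What is left is the usual conditional gradient recursion.

Section~\ref{sec:prelim} derives the two elementary inequalities that we need. Section~\ref{sec:alg} recalls CGAL and states the guarantees. Section~\ref{sec:related} compares our argument with earlier ones, and Section~\ref{sec:conc} concludes. The proof is in Appendix~\ref{app:proof}. Appendix~\ref{app:more} contains complements on which the proof does not depend.

\paragraph{Notation.}
Inner products and vector norms are Euclidean, and $\norm{A}$ is the operator norm. We fix a solution $x^\star$ of \eqref{eqn:P} and write $f^\star = f(x^\star)$. A \emph{residual} of $x$ is any vector $d = Ax - r$ with $r \in \K$. Thus $\dist(Ax,\K)$ is the smallest norm of a residual of $x$.

\section{PRELIMINARIES}\label{sec:prelim}

\subsection{Augmented Lagrangian}

For $x \in \X$, a residual $d$ of $x$, a multiplier $y \in \R^p$ and a penalty $\lambda \geq 0$, define the \emph{gap}
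\[
\Phi_\lambda(x,d,y) = f(x) - f^\star + \ip{y}{d} + \frac{\lambda}{2}\norm{d}^2 .
\]
It is non-decreasing in $\lambda$. For $\lambda>0$, minimizing over the residual gives the augmented Lagrangian:
\begin{equation}\label{eqn:AL}
\Lag_\lambda(x,y) = f^\star + \min_{d \in Ax - \K} \Phi_\lambda(x,d,y)
= f(x) - \frac{\norm{y}^2}{2\lambda} + \frac{\lambda}{2}\dist^2\Big(Ax + \frac{y}{\lambda},\K\Big).
\end{equation}
The minimizer is $d_\lambda(x,y) = Ax - \proj_\K(Ax + y/\lambda)$.

We use the textbook fact that $\frac12\dist^2(\cdot,\K)$ is convex and has the $1$-Lipschitz gradient $\mathrm{Id} - \proj_\K$ \citep[Chapters 4 and 12]{BC}. Hence $\Lag_\lambda(\cdot,y)$ is convex, and its gradient $\nabla f(x) + A^\top(y + \lambda d_\lambda(x,y))$ is $(L_f + \lambda\norm{A}^2)$-Lipschitz.

\subsection{Scaling Towards a Solution}

Let $d = Ax - r$ be any residual of $x \in \X$, let $\eta \in [0,1]$, and put $z = (1-\eta)x + \eta x^\star$. Then $(1-\eta)d$ is a residual of $z$, because $(1-\eta)r + \eta Ax^\star \in \K$. Since $f(z) - f^\star \leq (1-\eta)(f(x) - f^\star)$, we get
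\begin{equation}\label{eqn:scaling}
\Lag_\lambda(z,y) - f^\star \;\leq\; \Phi_\lambda\big(z,(1-\eta)d,y\big) \;\leq\; (1-\eta)\,\Phi_{(1-\eta)\lambda}(x,d,y).
\end{equation}
The penalty on the right is $(1-\eta)\lambda$ because the quadratic term picks up the factor $1-\eta$ twice.

\subsection{Changing the Penalty}

Let $0<\lambda \leq \bar\lambda$, $d = d_\lambda(x,y)$ and $\bar d = d_{\bar\lambda}(x,y)$. The optimality conditions in \eqref{eqn:AL} give $\ip{y + \lambda d}{d - \bar d} \leq 0$ and $\ip{y + \bar\lambda \bar d}{\bar d - d} \leq 0$. Adding them and using the Cauchy--Schwarz inequality,
\[
\big(\lambda\norm{d} - \bar\lambda\norm{\bar d}\big)\big(\norm{d} - \norm{\bar d}\big)
\leq \ip{\lambda d - \bar\lambda \bar d}{d - \bar d} \leq 0 .
\]
Therefore
\begin{equation}\label{eqn:mono}
\norm{\bar d} \leq \norm{d} \leq (\bar\lambda/\lambda)\norm{\bar d}.
\end{equation}
This is a form of the monotonicity of projection arcs, familiar from gradient projection methods (cf.\ \citealp{GB,CM}).

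\section{ALGORITHM}\label{sec:alg}

Algorithm~\ref{alg:CGAL} is the method of \citet{YFC}, written in terms of residuals. Its parameters are
\[
\eta_k = \frac{2}{k+1}, \qquad \lambda_k = \lambda_0\sqrt{k+1},
\]
and we abbreviate $C_k = L_f + \lambda_k\norm{A}^2$ for $k \geq 0$.

\begin{algorithm}[H]
\caption{CGAL \citep{YFC}}\label{alg:CGAL}
\begin{algorithmic}
\State \textbf{Input:} $x_1 \in \X$, $y_1 \in \R^p$, $\lambda_0 > 0$
\For{$k = 1,2,\ldots$}
\State $v_k = \nabla_x \Lag_{\lambda_k}(x_k,y_k)$
\State $s_k \in \arg\min_{x \in \X} \ip{v_k}{x}$
\State $x_{k+1} = x_k + \eta_k(s_k - x_k)$
\State $\bar d_{k+1} = d_{\lambda_{k+1}}(x_{k+1},y_k)$
\State $y_{k+1} = y_k + \sigma_{k+1}\bar d_{k+1}$, where $\sigma_{k+1} \geq 0$ satisfies \eqref{eqn:decr} or \eqref{eqn:const}
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Dual Step-Sizes of CGAL}

One of the following two rules is used throughout a run:
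\begin{gather}
\sigma_{k+1} \leq \frac{\lambda_0}{2\sqrt{k+1}}, \qquad \norm{y_{k+1}} \leq \DY{k+1};
\tag{decr.}\label{eqn:decr}\\
\sigma_{k+1} \leq \lambda_0, \qquad \sigma_{k+1}\norm{\bar d_{k+1}}^2 \leq \tfrac12\eta_k^2 C_{k+1}\DX^2, \qquad \norm{y_{k+1}} \leq \DY{k+1}.
\tag{const.}\label{eqn:const}
\end{gather}
CGAL takes the largest admissible step, but our proof allows any admissible step. The radii $\DY{k}$ are inputs. As in Appendix~A.1 of \citet{YFC}, they are such that the zero step is always admissible, that is, $\norm{y_k} \leq \DY{k+1}$. This holds for any non-decreasing radii with $\norm{y_1} \leq \DY{2}$, and it ensures that the rules are well defined.

\subsection{Theoretical Guarantees of CGAL}

\paragraph{Strong duality.}
Following \citet{YFC}, we assume that strong duality holds, for example by Slater's condition, and that the dual problem has a solution $y^\star$. In our notation, this says
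\begin{equation}\label{eqn:saddle}
f(x) - f^\star + \ip{y^\star}{d} \geq 0 \qquad \text{for every $x \in \X$ and every residual $d$ of $x$.}
\end{equation}

\begin{theorem}\label{thm:main}
Let $c = 2$ under \eqref{eqn:const} and $c = 1$ under \eqref{eqn:decr}. Every point $x_k$, $k \geq 2$, produced by CGAL obeys
\begin{align}
f(x_k) - f^\star &\geq -\norm{y^\star}\dist(Ax_k,\K), \label{eqn:lower}\\
f(x_k) - f^\star &\leq 2c\DX^2\left(\frac{L_f}{k} + \frac{\lambda_0\norm{A}^2}{\sqrt{2k}}\right) + \frac{\DY{k}^2}{2\lambda_0\sqrt{k}}, \label{eqn:upper}\\
\dist(Ax_k,\K) &\leq \frac{2/\lambda_0}{\sqrt{k}}\left(\norm{y_k - y^\star} + \sqrt{c\,C_0\lambda_0\DX^2}\right). \label{eqn:feas}
\end{align}
\end{theorem}

Theorem~3.1 of \citet{YFC} follows by weakening these bounds: replace $\sqrt{2k}$ by $\sqrt{k}$ in \eqref{eqn:upper}, and add $\DY{k}/2$ inside the parentheses in \eqref{eqn:feas}. The choice $c=1$ is their halving of $\DX^2$ under \eqref{eqn:decr}. The range $k \geq 2$ is also the one treated in their proof; see Appendix~\ref{app:more} for the input point $x_1$.

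The proof is unchanged if $x_{k+1}$ is replaced by any point of $\X$ at which $\Lag_{\lambda_k}(\cdot,y_k)$ is no larger. It therefore covers the line-search and fully corrective variants as well.

\subsection{Extension Without the Dual Bound}

In their Appendix~B, \citet{YFC} argue informally that the multipliers should grow at most logarithmically under \eqref{eqn:decr}, and note that they have no guarantee once the constraint on $\norm{y_{k+1}}$ is removed. Our proof provides one for this rule.

\begin{corollary}\label{cor:free}
Run CGAL with $0 \leq \sigma_{k+1} \leq \lambda_0/(2\sqrt{k+1})$ and no constraint on $\norm{y_{k+1}}$. Then
\[
\norm{y_k - y^\star}^2 \leq \norm{y_1 - y^\star}^2 + 2C_0\lambda_0\DX^2\log k .
\]
Moreover, $|f(x_k) - f^\star| = \mathcal{O}\big((\log k)/\sqrt{k}\big)$ and $\dist(Ax_k,\K) = \mathcal{O}\big(\sqrt{(\log k)/k}\big)$.
\end{corollary}

\section{RELATED WORK}\label{sec:related}

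We first discuss the existing proofs of the theorem, then the sources of our ingredients, and finally some neighboring methods.

\textbf{\citet{YFC}} introduce the algorithm, both step-size rules and the theorem. The idea of offsetting a dual step by spare penalty is theirs, and it motivates \eqref{eqn:decr}. We also follow them in deriving the final bounds from \eqref{eqn:saddle} and a quadratic inequality. Their proof (we refer to the arXiv version of January 2019) tracks $\Lag_{\lambda_k}(x_k,y_k)$. It majorizes at the penalty $\lambda_{k+1}$ although the oracle is called at $\lambda_k$, which creates a cross term. It then reaches a recursion through a three-point identity and the optimality of the slack variable. Inequality \eqref{eqn:scaling} replaces this calculation, and no cross term arises.

For \eqref{eqn:decr}, their proof goes on to compare the residuals before and after the dual step, unroll the recursion into three weighted sums, shift the index of one sum, and invoke a sign condition on the combined coefficients. A boundary term survives, so the objective and feasibility bounds are derived a second time. In our proof this whole branch becomes the observation that the right side of \eqref{eqn:dual} is nonpositive.

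\textbf{\citet{Sketchy}} adapt the same proof to semidefinite programs with approximate eigenvector computations. Their Appendix~A treats a linear objective, equality constraints and a rule of type \eqref{eqn:const}. Like us, they evaluate an iterate at the penalty that produced it.

\textbf{\citet{HCGM}} analyze the quadratic penalty case $y_k \equiv 0$. The condition $(1-\eta_k)\lambda_k \leq \lambda_{k-1}$ is standard in this line of work; see \citet{TFC} and, in particular, Lemma~2 of \citet{PAPA}. Inequality \eqref{eqn:scaling} explains this condition by scaling alone. It holds for every multiplier and every residual, which is what lets us carry one residual across the dual step.

\textbf{\citet{Nesterov}} and \textbf{\citet{DN}} view a conditional gradient step as approximate minimization over the contracted domain $(1-\eta)x + \eta\X$; see also \citet{RT}. Our comparison point comes from this view.

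\textbf{\citet{SMF}}, \textbf{\citet{LRZ}} and \textbf{\citet{WPW}} analyze other primal-dual conditional gradient methods. The last of these is closest to CGAL. It handles smooth convex inequality constraints, but requires summable dual step-sizes, which neither \eqref{eqn:decr} nor \eqref{eqn:const} imposes.

\section{CONCLUSIONS}\label{sec:conc}

The guarantees of CGAL follow from the classical conditional gradient recursion and the two elementary inequalities \eqref{eqn:scaling} and \eqref{eqn:mono}. The step-size rules differ only in how they bound one inner product. The dual radii play no part in the recursion, and under \eqref{eqn:decr} they can be removed at a logarithmic cost. We do not know whether a logarithmic cost suffices under \eqref{eqn:const}.

\appendix

\section{Proof of convergence}\label{app:proof}

Let $d_1$ be any residual of $x_1$, and let $d_{k+1} = d_{\lambda_k}(x_{k+1},y_k)$ for $k \geq 1$. We measure the pair $(x_k,d_k)$ before the dual step, and again after it with a slightly smaller penalty:
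\[
U_k = \Phi_{\lambda_{k-1}}(x_k,d_k,y_{k-1}) \quad (k \geq 2),
\qquad
V_k = \Phi_{\mu_k}(x_k,d_k,y_k) \quad (k \geq 1),
\]
where
\begin{equation}\label{eqn:mu}
\mu_k = \lambda_{k-1} - \frac{\lambda_0}{\sqrt{k}} = \lambda_0\frac{k-1}{\sqrt{k}} \;\geq\; \lambda_0\frac{k-1}{\sqrt{k+1}} = (1-\eta_k)\lambda_k .
\end{equation}
Put $e_k = \frac12\eta_k^2C_k\DX^2$.

\paragraph{Primal step.}
Let $\ell = \Lag_{\lambda_k}(\cdot,y_k) - f^\star$ and $z = (1-\eta_k)x_k + \eta_kx^\star$. Smoothness of $\ell$, the choice of $s_k$, and convexity of $\ell$ give, in this order,
\[
\ell(x_{k+1}) - e_k \leq \ell(x_k) + \eta_k\ip{v_k}{s_k - x_k} \leq \ell(x_k) + \ip{v_k}{z - x_k} \leq \ell(z).
\]
We have $\ell(x_{k+1}) = U_{k+1}$ by the choice of $d_{k+1}$, and $\ell(z) \leq (1-\eta_k)V_k$ by \eqref{eqn:scaling} and \eqref{eqn:mu}. Hence
\begin{equation}\label{eqn:primal}
U_{k+1} \leq (1-\eta_k)V_k + e_k .
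\end{equation}

\paragraph{Dual step.}
Since $U_{k+1}$ and $V_{k+1}$ use the same point and the same residual,
\begin{equation}\label{eqn:dual}
V_{k+1} - U_{k+1} = \sigma_{k+1}\ip{\bar d_{k+1}}{d_{k+1}} - \frac{\lambda_0}{2\sqrt{k+1}}\norm{d_{k+1}}^2 .
\end{equation}
Write $\rho = \lambda_{k+1}/\lambda_k$. Then $C_{k+1} \leq \rho C_k$, and $\norm{\bar d_{k+1}} \leq \norm{d_{k+1}} \leq \rho\norm{\bar d_{k+1}}$ by \eqref{eqn:mono}. We bound the first term on the right of \eqref{eqn:dual}.
\begin{itemize}
\item[$\triangleright$] Under \eqref{eqn:decr}, it is at most $\sigma_{k+1}\norm{d_{k+1}}^2$, so $V_{k+1} \leq U_{k+1}$.
\item[$\triangleright$] Under \eqref{eqn:const}, it is at most $\rho\,\sigma_{k+1}\norm{\bar d_{k+1}}^2 \leq \rho^2e_k$, so $V_{k+1} \leq U_{k+1} + \rho^2e_k$.
\end{itemize}

\paragraph{Recursion.}
Let $t = 1/(k+1)$, so that $\rho^2 = 1+t$. Together with \eqref{eqn:primal}, both cases give
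\begin{equation}\label{eqn:rec}
\max\{U_{k+1},V_{k+1}\} \leq \frac{k-1}{k+1}V_k + c\Big(1 + \frac t2\Big)e_k .
\end{equation}
Since $\sqrt{1-t}\,C_k \leq C_{k-1}$ and $\sqrt{1-t} \leq 1 - t/2$, we have
\[
k(k+1)e_k = 2\DX^2(1-t)C_k \leq 2\DX^2\Big(1 - \frac t2\Big)C_{k-1}.
\]
Multiplying \eqref{eqn:rec} by $k(k+1)$ therefore yields
\[
k(k+1)\max\{U_{k+1},V_{k+1}\} \leq (k-1)k\,V_k + 2c\DX^2\big(L_f + \lambda_0\norm{A}^2\sqrt{k}\big).
\]
This telescopes, and $V_1$ has weight zero. Concavity of the square root gives $\sum_{j=1}^{k-1}\sqrt{j} \leq (k-1)\sqrt{k/2}$. So for all $k \geq 2$,
\begin{equation}\label{eqn:gap}
\max\{U_k,V_k\} \leq \varepsilon_k := 2c\DX^2\left(\frac{L_f}{k} + \frac{\lambda_0\norm{A}^2}{\sqrt{2k}}\right).
\end{equation}

\paragraph{Convergence of objective.}
Inequality \eqref{eqn:lower} is \eqref{eqn:saddle} applied to the shortest residual of $x_k$. Completing the square in $U_k$ gives
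\begin{equation}\label{eqn:obj}
f(x_k) - f^\star \leq U_k + \frac{\norm{y_{k-1}}^2}{2\lambda_{k-1}} \leq \varepsilon_k + \frac{\norm{y_{k-1}}^2}{2\lambda_0\sqrt{k}},
\end{equation}
and \eqref{eqn:upper} follows from $\norm{y_{k-1}} \leq \DY{k}$.

\paragraph{Convergence of feasibility.}
Let $a = \norm{y_k - y^\star}$ and $\delta = \dist(Ax_k,\K)$. By \eqref{eqn:saddle},
\[
\frac{\mu_k}{2}\norm{d_k}^2 - a\norm{d_k} \leq \frac{\mu_k}{2}\norm{d_k}^2 + \ip{y_k - y^\star}{d_k} \leq V_k \leq \varepsilon_k .
\]
The convex function $u \mapsto \frac{\mu_k}{2}u^2 - au$ is thus at most $\varepsilon_k$ at both ends of $[0,\norm{d_k}]$, hence also at $\delta$. Moreover $\delta \leq \norm{Ax_k - Ax^\star} \leq \norm{A}\DX$. Using \eqref{eqn:mu} and $\sqrt{2}\,c + \frac12 \leq 2c$, we obtain
\[
\frac{\lambda_0\sqrt{k}}{2}\,\delta^2 - a\delta \leq \varepsilon_k + \frac{\lambda_0\norm{A}^2\DX^2}{2\sqrt{k}} \leq \frac{2c\,C_0\DX^2}{\sqrt{k}} .
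\]
It follows that $\lambda_0\sqrt{k}\,\delta \leq a + \sqrt{a^2 + 4c\,C_0\lambda_0\DX^2} \leq 2a + 2\sqrt{c\,C_0\lambda_0\DX^2}$. This is \eqref{eqn:feas}, and Theorem~\ref{thm:main} is proved. \qed

\section{Additional Observations}\label{app:more}

\paragraph{The input point.}
Bounds \eqref{eqn:lower} and \eqref{eqn:feas} also hold for $k=1$, the latter because $\dist(Ax_1,\K) \leq \norm{A}\DX$. The upper bound on the objective can fail there, both in our form and in the original one. For example, take $\X = [0,1]$, $A = 1$, $\K = \R$, $x_1 = 1$, $y_1 = 0$ and $f(x) = Mx$ with $M$ large.

\paragraph{Admissibility of the zero step.}
The convention $\norm{y_{k-1}} \leq \DY{k}$ is used only to pass from \eqref{eqn:obj} to \eqref{eqn:upper}. Without it, one can complete the square at $y_k$ instead. Under \eqref{eqn:const}, the right side of \eqref{eqn:rec} also bounds
\[
\Phi_{\lambda_k}(x_{k+1},d_{k+1},y_{k+1}) = U_{k+1} + \sigma_{k+1}\ip{\bar d_{k+1}}{d_{k+1}},
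\]
so \eqref{eqn:upper} is unchanged. Under \eqref{eqn:decr}, the bounds $V_k \leq \varepsilon_k$ and $2\mu_k \geq \lambda_0\sqrt{k}$ give $f(x_k) - f^\star \leq \varepsilon_k + \norm{y_k}^2/(\lambda_0\sqrt{k})$. This implies the objective bound displayed in Appendix~A.2 of \citet{YFC}.

\paragraph{Proof of Corollary~\ref{cor:free}.}
The radii were not used in deriving \eqref{eqn:lower}, \eqref{eqn:feas}, \eqref{eqn:gap} or \eqref{eqn:obj}, so these hold with $c=1$. It remains to bound the multipliers. Drop the index $k+1$ from $x$, $d$, $\bar d$ and $\sigma$. Since $\bar d$ is the minimizing residual at the penalty $\lambda_{k+1}$,
\[
\Phi_{\lambda_{k+1}}(x,\bar d,y_k) \leq \Phi_{\lambda_{k+1}}(x,d,y_k) = U_{k+1} + \frac{\lambda_{k+1} - \lambda_k}{2}\norm{d}^2 \leq \varepsilon_{k+1} + \frac{\lambda_0}{2}\norm{\bar d}^2 .
\]
The last step uses $\lambda_{k+1} - \lambda_k \leq \lambda_0/2$, and $\norm{d}^2 \leq 2\norm{\bar d}^2$ from \eqref{eqn:mono}. As $\sigma \leq \lambda_0/2 \leq \lambda_{k+1} - \lambda_0$, we get $\Phi_\sigma(x,\bar d,y_k) \leq \varepsilon_{k+1} \leq 2C_0\DX^2/\sqrt{k+1}$. Now \eqref{eqn:saddle} gives
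\[
\norm{y_{k+1} - y^\star}^2 - \norm{y_k - y^\star}^2
= 2\sigma\Big(\ip{y_k - y^\star}{\bar d} + \frac{\sigma}{2}\norm{\bar d}^2\Big)
\leq 2\sigma\,\Phi_\sigma(x,\bar d,y_k) \leq \frac{2C_0\lambda_0\DX^2}{k+1}.
\]
Summing and using $\sum_{j=2}^{k} 1/j \leq \log k$ proves the bound on $\norm{y_k - y^\star}^2$. The rates follow from \eqref{eqn:lower}, \eqref{eqn:feas} and \eqref{eqn:obj}. \qed

\end{document}
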